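\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cT{\mathcal T}\def\cY{\mathcal Y}\def\cK{\mathcal K}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cQ{\mathcal Q}\def\cX{\mathcal X}
\def\one{\mathbf 1}\def\eps{\varepsilon}\def\normal{\mathsf N}\def\AG{A^{\rm G}}
\def\KL{{\rm KL}}\def\tr{{\rm tr}\,}\def\diag{{\rm diag}}\def\mmse{{\rm mmse}}
\def\<{\langle}\def\>{\rangle}

\title{All-or-Nothing Limits for Combining Linear and Spectral Statistics in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
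\begin{document}
\maketitle

\begin{abstract}
Linear and spectral estimators for a generalized linear model are computed from the weighted sums $\sum_i\cT(y_i)a_i$ and $\sum_i\cT(y_i)a_ia_i^\top$. We ask what an arbitrary function of finitely many such statistics can learn about the signal, for $n$ Gaussian sensing vectors in dimension $d$, $n/d\to\delta$, and any prior on the sphere. We find two regimes. In the first, the statistics are no more informative than a Gaussian model that keeps only the mean and variance of $\<x,a_i\>$ given $y_i$. In the second, they are asymptotically as informative as the whole data set. When the weights are the first $K$ powers of one function and the matrices are known exactly, the regimes meet at $\delta=\lfloor K/2\rfloor$. When the statistics carry noise and the family of weights is rich enough, an explicit sum over pairs of weights decides between them. For weights that fill a set of dimension $p$, the critical relative noise is $d^{-1/2}$ if $p=1$, $(\log d)^{-1/2}$ if $p=2$, and of order one if $p\ge3$. At every noise level of smaller order, a polynomial-time algorithm reconstructs the sensing vectors. The upper bounds come from rotating the samples so that their non-Gaussian features disappear while the statistics stay in place.
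\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates a signal $x\in\R^d$ to sensing vectors $a_i$ and responses
\begin{equation}\label{eq:model}
y_i\sim p(\,\cdot\mid\<x,a_i\>),\qquad i=1,\dots,n .
\end{equation}
The simplest estimators of $x$ begin by reducing the data to
\begin{equation}\label{eq:stats}
\sum_{i=1}^n\cT_L(y_i)\,a_i\qquad\text{and}\qquad\sum_{i=1}^n\cT_s(y_i)\,a_ia_i^\top .
\end{equation}
The vector is the \emph{linear estimator}, and the top eigenvector of the matrix is the \emph{spectral estimator}.

For Gaussian $a_i$ and $n/d\to\delta$, the overlap of the spectral estimator was computed in \cite{LL20,MM19} and optimized over $\cT_s$ in \cite{LAL19}. Mondelli, Thrampoulidis and Venkataramanan \cite{MTV22} found the joint limit of the two estimators and the best way of merging them. Later work treats mixtures \cite{ZMV22}, multi-index models \cite{KZM25} and matrix-valued preprocessing \cite{KMP26}. In all of these, a matrix is used only through its leading eigenvectors, and the limits involve only the first two moments of the latent projections given the response. The Bayes-optimal error for the full data \cite{BKM19} depends on the whole conditional law. The difference can be extreme. If the generative exponent is at least three, the estimators above have zero overlap for every $\delta$, although $O(d)$ samples suffice to estimate $x$ \cite{DPLB24}.

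One may attribute this to the statistics being of degree at most two in $a_i$. But a matrix contains much more than its top eigenvector, and several matrices can be processed together. We therefore ask:
\begin{center}
\emph{How much can any combination of linear and spectral statistics reveal about the signal?}
\end{center}

We place no restriction on the estimator. Outside a critical window, the answer is one of two extremes. Either the statistics are dominated by a \emph{Gaussian surrogate} of the data, which retains two conditional moments and nothing else, or they lose only $o(d)$ nats about $x$. We locate the transition in two settings.
\begin{itemize}
\item \emph{Exact matrices} (Theorem \ref{th:number}). For weights $1,\phi,\dots,\phi^{K-1}$, the data can be reconstructed if $\delta<\lfloor K/2\rfloor$, and the surrogate bound holds if $\delta>\lfloor K/2\rfloor$. For some output functions, the optimal overlap falls from nearly one to zero when the sample size \emph{increases} through this point.
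\item \emph{Noisy statistics} (Theorems \ref{th:noise} and \ref{th:alg}). The transition is governed by the effective number of samples whose weights can be confused with those of a given sample. If it diverges, the surrogate bound holds for arbitrary preprocessing. If it vanishes, and the statistics are formed separately on sufficiently small slices of the responses, they are asymptotically sufficient and can be inverted in polynomial time. Three-dimensional weights tolerate every vanishing noise level (Corollary \ref{cor:dim}).
\end{itemize}

Several ingredients have precedents. The surrogate is the inverse regression model of Cook and Forzani \cite{CF09}. Inverting exact matrices, which is the easy half of Theorem \ref{th:number}, is the realization method of Ho and Kalman \cite{HK66}, a relative of simultaneous diagonalization \cite{LRA93}. Guarantees for simultaneous diagonalization require inverse-polynomial noise \cite{BCMV14}, and the method is known to be unstable \cite{BBV19}. Sum-of-squares methods tolerate more noise, but work with $d$ matrices where we have a bounded number \cite{MSS16}. Our algorithm borrows the Clifford-algebra localizer of \cite{Lor15}, and its analysis uses a determinant expansion as in \cite{BCG22}. Our rotation is in the spirit of the Mermin--Wagner argument \cite{MW66} and of Voiculescu's work on Hilbert--Schmidt perturbations \cite{Voi79}. Dimension two is critical in both, as it is for group synchronization \cite{AMM18}. The scale $d^{-1/2}$ is the localization threshold of the Rosenzweig--Porter model \cite{KKCA15}.

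Section \ref{sec:prel} sets up the model and Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:upper} and the recovery results in Section \ref{sec:recovery}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[X,X']=XX'-X'X$. The all-ones vector is $\one$, and $P_E$ is the orthogonal projection onto $E$. Matrix spaces carry the Frobenius inner product, which defines the operator norm and the Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$ of linear maps between them. Constants $c,C>0$ do not depend on $d$ or $x$, and ``w.h.p.'' means with probability tending to one. Running times count real arithmetic operations and eigendecompositions.

If $(U,V')$ is $\cF$-measurable and $\mathsf Q_{V'}$ is any law depending only on $V'$, then
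\begin{equation}\label{eq:golden}
I(U;V\mid V')\le\E\,\KL\big(\P_{V|\cF}\,\|\,\mathsf Q_{V'}\big).
\end{equation}
We also use the Donsker--Varadhan formula $\KL(\P\|\mathsf Q)=\sup_f\{\E_\P f-\log\E_{\mathsf Q}e^f\}$. On a Euclidean space, the supremum may be restricted to bounded Lipschitz $f$.

\subsection{Generalized Linear Model}

The signal satisfies $\|x\|^2=d$ and has an arbitrary prior. The rows $a_i$ of $A\in\R^{n\times d}$ are i.i.d.\ $\normal(0,I_d/d)$, independent of $x$, and $n/d\to\delta\in(0,\infty)$. The responses follow \eqref{eq:model} and lie in a Euclidean space $\cY$. Put $g=Ax$ and write
\[
A=gx^\top/d+W,\qquad W=AP_{x^\perp}.
\]
Given $x$, the matrix $W$ is independent of $(g,y)$. The pairs $(g_i,y_i)$ are i.i.d.\ copies of a pair $(G,Y)$ with $G\sim\normal(0,1)$, whatever the value of $x$. We assume throughout:

\medskip
\textbf{(A1)} The output function does not depend on $d$, and $I(G;Y)<\infty$.
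\medskip

This holds if $Y$ takes finitely many values, or is a square-integrable function of $G$ plus Gaussian noise. Random weights are allowed, since independent random variables can be appended to $Y$.

\subsection{Linear and Spectral Statistics}

Fix $K$ and a measurable map $\cT=(\cT_1,\dots,\cT_K):\cY\to[-1,1]^K$, which may depend on $d$. Let $T_j=\diag(\cT_j(y_1),\dots,\cT_j(y_n))$. The estimator receives $y$ and $S=(D_j,\ell_j)_{j\le K}$, where
\begin{equation}\label{eq:S}
D_j=A^\top T_jA+\frac{\sigma}{\sqrt d}\,Z_j,\qquad \ell_j=A^\top T_j\one+\sigma_L z_j .
\end{equation}
The entries of $Z_j$ and $z_j$ are independent standard Gaussians. The antisymmetric part of $D_j$ is pure noise, so symmetric noise gives an equivalent model. The known numbers $\sigma,\sigma_L\ge0$ measure the noise relative to a typical entry. Two families of weights will appear.

\medskip
\textbf{(B1)} \emph{Power family.} $\cT_j=\phi^{j-1}$, where $\phi:\cY\to[-1,1]$ is fixed and $\phi(Y)$ has a bounded density.

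\textbf{(B2)} \emph{Sliced family with parameter $\alpha$.} The space $\cY$ has a fixed finite partition into slices, each of probability at most $\alpha/\delta$. For some $\phi:\cY\to[-1,1]^p$, the components of $\cT$ are the indicators of the slices and their products with $\phi_1,\dots,\phi_p$.
\medskip

If $Y$ has no atoms, then $\lfloor2\delta\rfloor+1$ slices are enough for $\alpha<1/2$.

\subsection{The Gaussian Surrogate}

Let $\mu(y)$ and $v(y)$ be the mean and variance of $G$ given $Y=y$. Given $y$, draw $g^{\rm G}_i\sim\normal(\mu(y_i),v(y_i))$ independently. The \emph{Gaussian surrogate} is
\[
\AG=g^{\rm G}x^\top/d+W .
\]
Comparing its law with that of a matrix of i.i.d.\ $\normal(0,1/d)$ entries in \eqref{eq:golden} gives
\begin{equation}\label{eq:IG}
I(x;\AG\mid y)\le-\tfrac n2\,\E\log v(Y).
\end{equation}
We compare observations by an asymptotic form of the ``less noisy'' order of \cite{KM77}.

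\begin{definition}
We write $S\preceq S'$ if $I(u;S\mid y)\le I(u;S'\mid y)+o(d)$, uniformly over all joint laws of $(u,x)$ with $\|x\|^2=d$. Here the observations depend on $u$ only through $x$.
\end{definition}

This order controls the estimation error up to an arbitrarily weak side observation. Let $\xi_\gamma=\sqrt\gamma\,x+\normal(0,I_d)$ and $\mmse_\gamma(S)=d^{-1}\E\|x-\E[x\mid S,y,\xi_\gamma]\|^2$.

\begin{lemma}\label{lem:mmse}
If $S\preceq S'$, then $\mmse_\gamma(S')\le\mmse_0(S)+o(1)$ for every $\gamma>0$, uniformly over priors.
\end{lemma}
\begin{proof}
The chain rule and the I-MMSE identity \cite{GSV05} give
\[
I(\xi_\gamma;x)-I(\xi_\gamma;S\mid y)=I(\xi_\gamma;x\mid S,y)=\frac d2\int_0^\gamma\mmse_s(S)\,ds,
\]
and likewise for $S'$. Take $u=\xi_\gamma$ and use that $\mmse_s$ is non-increasing in $s$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Number of Spectral Matrices}

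\begin{theorem}[Exact matrices]\label{th:number}
Assume \textbf{(B1)}. Let $\sigma=0$ and $\sigma_L=d^{-c_0}$ for some $c_0\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $\delta>\lfloor K/2\rfloor$, then $S\preceq\AG$.
\item[(ii)] If $\delta<\lfloor K/2\rfloor$, then a polynomial-time algorithm recovers $A$ exactly from $(S,y)$ w.h.p.
\end{enumerate}
\end{theorem}

The threshold is not a parameter count. For $K=2m+1$ and $m<\delta<m+\frac12$, the matrices have more entries on or above the diagonal than $A$ has in total, and part (i) still applies.

\begin{remark}[More samples can destroy the signal]\label{rmk:example}
Let $x$ be uniform on the sphere, $\phi(y)=y$, and
\[
p(y\mid g)=\tfrac12\big(1+yf(g)\big)\ \text{ on }[-1,1],\qquad f(g)=\tfrac12\sin2g-e^{-3/2}\sin g .
\]
Since $f$ is odd and $\E[Gf(G)]=0$, the response is uniform, $\mu\equiv0$ and $v\equiv1$. If $\delta>\lfloor K/2\rfloor$, then $I(x;S\mid y)=o(d)$ by \eqref{eq:IG}. Spherical caps have exponentially small measure, so by Fano's inequality every estimator has vanishing overlap.

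If $\delta<\lfloor K/2\rfloor$, recover $A$ and maximize $\sum_iy_if(\<a_i,x'\>)$ over the sphere. At overlap $q$ the objective has mean $\frac n3\sum_{k\ \rm odd}f_k^2q^k$, where $f_k$ are the normalized Hermite coefficients of $f$. Its expected uniform deviation is $O(\sqrt{nd})$, by symmetrization and contraction. So just below the threshold the expected overlap is $1-O(K^{-1/2})$.
\end{remark}

\subsection{The Precision of the Statistics}

For $\sigma>0$, define
\begin{equation}\label{eq:N}
N_i=\sum_{k\ne i}\frac{\sigma^2}{\sigma^2+d\,\|\cT(y_i)-\cT(y_k)\|^2}.
\end{equation}
This is the effective number of samples that can be confused with sample $i$.

\begin{theorem}[Noisy statistics]\label{th:noise}
Let $\sigma=\sigma_L>0$ depend arbitrarily on $d$.
\begin{enumerate}
\item[(i)] For any $\cT$, if $N_1\to\infty$ in probability, then $S\preceq\AG$.
\item[(ii)] Under \textbf{(B2)} with $\alpha<1/2$, if $N_1\to0$ in probability, then $I(x;A\mid S,y)=o(d)$ uniformly over priors. In particular, $A\preceq S$.
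\end{enumerate}
\end{theorem}

By Lemma \ref{lem:mmse}, in case (ii) the statistics together with any weak side observation attain the Bayes error of the full data. The next result is algorithmic and uses no side observation.

\begin{theorem}[Efficient reconstruction]\label{th:alg}
In the setting of Theorem \ref{th:noise}(ii), the following can be computed from $(S,y)$ in randomized polynomial time.
\begin{enumerate}
\item[(i)] Vectors $\hat a_i$ such that $\frac1n\sum_i\min_\pm\|\hat a_i\pm a_i\|^2\to0$ in probability.
\item[(ii)] If $\alpha\le1/10$, a matrix $\hat A$ that can be coupled to a matrix $A^*$ so that $(x,y,A^*)$ has the law of $(x,y,A)$ and
\[
\E\|\hat A-A^*\|\le C_\delta\sqrt{\alpha\log(1/\alpha)}+o(1),
\]
where $C_\delta$ depends only on $\delta$.
\end{enumerate}
\end{theorem}

Hence any method that is Lipschitz in the operator norm of the sensing matrix, on bounded sets, can be run from the statistics with a loss that vanishes with $\alpha$. One example is a fixed number of steps of approximate message passing with Lipschitz denoisers and deterministic Onsager coefficients.

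\subsection{A Special Case: Weights of Dimension $p$}

\begin{corollary}[Critical noise level]\label{cor:dim}
Fix $\phi:\cY\to[-1,1]^p$, let $\sigma=\sigma_L>0$, and put
\[
\sigma_c=d^{-1/2}\quad(p=1),\qquad\sigma_c=(\log d)^{-1/2}\quad(p=2),\qquad\sigma_c=1\quad(p\ge3).
\]
\begin{enumerate}
\item[(i)] Suppose $\cT$ is a fixed Lipschitz function of $\phi$ on each piece of a fixed finite partition of $\cY$. If $\sigma/\sigma_c\to\infty$, then $S\preceq\AG$.
\item[(ii)] Suppose $\cT$ is a sliced family built from $\phi$ with $\alpha<1/2$, and $\phi(Y)$ has a bounded density. If $\sigma/\sigma_c\to0$, then $A\preceq S$ and Theorem \ref{th:alg} applies.
\end{enumerate}
\end{corollary}

The proof, in Appendix \ref{app:dim}, shows that $N_1\to\infty$ in case (i) and $N_1\to0$ in case (ii).

\begin{remark}[Regularity of the preprocessing matters]
For a scalar response in a bounded interval, Lipschitz preprocessing cannot beat the surrogate when $\sigma\gg d^{-1/2}$. However, if $Y$ has no atoms, some measurable $\phi$ makes $\phi(Y)$ uniform on $[-1,1]^3$. One fixed family of $4(\lfloor2\delta\rfloor+1)$ functions is then asymptotically sufficient for every sequence $\sigma\to0$.
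\end{remark}

\begin{remark}[What is not covered]
We do not treat $\delta=\lfloor K/2\rfloor$ or $N_1$ of order one. The relation $S\preceq\AG$ is an upper bound, which a given family need not attain. The proof of Theorem \ref{th:number}(i) uses the polynomially small noise on the vectors $\ell_j$, and we do not know whether that noise is needed.\end{remark}

\section{Proof of the Upper Bounds}\label{sec:upper}

\subsection{Proof Sketch}

Multiplying $A$ on the left by an orthogonal matrix $O$ preserves the law of $W$, even if $O$ depends on $g$. If $O$ maps $g$ close to $g^{\rm G}$, then $OA$ is essentially surrogate data (Lemma \ref{lem:info}). If $O$ also nearly commutes with every $T_j$, then $A$ and $OA$ have nearly the same statistics. We build such an $O$ by letting each coordinate exchange its energy with many partners of similar weight (Lemma \ref{lem:rot}). This is enough when the statistics are noisy. When they are exact, we remove the remaining discrepancy by a second, small rotation. The linearized equation for that rotation is well conditioned if $\delta>\lfloor K/2\rfloor$, which we prove with a matrix martingale (Lemma \ref{lem:gap}).

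\subsection{From Rotations to Information Bounds}

Fix $\eps\in(0,1)$ and put $\rho=\sqrt{1-\eps}$. With $A^0$ an independent matrix of i.i.d.\ $\normal(0,1/d)$ entries, define
\[
\tilde A=\rho A+\sqrt\eps A^0,\qquad h=\tilde Ax,\qquad\tilde W=\tilde AP_{x^\perp}.
\]
Given $y$, the $h_i$ are independent, with means $\tilde\mu_i=\rho\mu(y_i)$ and variances $\tilde v_i=\rho^2v(y_i)+\eps$. Given $y$, draw $h_i'\sim\normal(\tilde\mu_i,\tilde v_i)$ independently of everything else. For an index set $M$, let $h^M$ agree with $h'$ on $M$ and with $h$ elsewhere.

A \emph{move} consists of a set $M=M(y)$, an orthogonal $n\times n$ matrix $O$, and a Lipschitz map $F:\R^{n\times d}\to\R^{n\times d}$. Both $O$ and $F$ are determined by $(y,h,h')$. We require that, for a deterministic $e=o(1)$,
\begin{equation}\label{eq:move}
\E\|Oh-h^M\|^2=o(n),\qquad\|F\|_F\le e,\quad\|\nabla F\|\le e,\quad\|\nabla F\|_{\rm HS}\le e\sqrt d\quad\text{a.e.},
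\end{equation}
where $\nabla F$ is the Jacobian. The moved data are $A'=O(A+F(A))$. Let $\Delta(A,A')$ be the KL divergence between the laws of \eqref{eq:S} computed from $(A,y)$ and from $(A',y)$.

\begin{lemma}\label{lem:info}
Suppose that for all $\eps,\beta\in(0,1)$ there is a move with $\limsup\E|M^c|/n\le\beta$ such that $\Delta(A,A')/d\to0$ in probability, uniformly in $x$. Then $S\preceq\AG$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $B=h^Mx^\top/d+O\tilde W$. Given $(x,y,h,h')$, the matrix $O\tilde W$ has the law of $W$. So the rows of $B$ are independent given $(x,y)$. Those in $M$ are distributed as rows of $\rho\AG+\sqrt\eps A^0$. Any other row $i$ has divergence at most $k(y_i):=\KL(\P_{G|Y=y_i}\|\normal(0,1))$ from $\normal(0,I_d/d)$. Therefore
\begin{equation}\label{eq:s1}
I(u;B\mid y)\le I(u;\AG\mid y)+\E\sum_{i\notin M}k(y_i).
\end{equation}
Since $\E k(Y)=I(G;Y)<\infty$, the last term is an arbitrarily small multiple of $n$ when $\beta$ is small and $d$ is large.

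\emph{Step 2.} Let $\cF$ be generated by $(u,x,y,\tilde A,h')$. By \eqref{eq:golden},
\[
I(u;A'\mid B,y)\le\E\,\KL\big(\P_{A'|\cF}\,\|\,\normal(\rho B,\tfrac\eps dI)\big).
\]
Given $\cF$, the matrix $W-\rho\tilde W$ is independent of $g$ and has i.i.d.\ $\normal(0,\eps/d)$ coordinates on $x^\perp$. Also, $\normal(\rho h_i,\eps)$ is the law of $g_i$ given $h_i$ alone. Hence
\[
\E\,\KL\big(\P_{A|\cF}\,\|\,\normal(\rho\tilde A,\tfrac\eps dI)\big)=n\eta(\eps),\qquad\eta(\eps):=I(g_1;y_1\mid h_1)=I(G;Y)-I(h_1;y_1).
\]
Lower semicontinuity of mutual information gives $\eta(\eps)\to0$ as $\eps\to0$.

Put $V=A-\rho\tilde A$ and $V'=\rho(h-O^\top h^M)x^\top/d$, so that $O^\top(A'-\rho B)=V+V'+F(A)$. The map $A\mapsto A'$ is a bi-Lipschitz bijection, and a change of variables gives
\[
I(u;A'\mid B,y)\le n\eta(\eps)+\frac d{2\eps}\,\E\big[\|V'+F\|_F^2+2\<V,V'+F\>\big]-\E\log\det(I+\nabla F).
\]
We have $\E\|V'+F\|_F^2=o(1)$, $\E\|Vxx^\top/d\|_F^2=\eps n/d$ and $V'P_{x^\perp}=0$. So the middle term equals $\frac d\eps\E\<VP_{x^\perp},F\>+o(d)$. By Gaussian integration by parts, $\frac d\eps\E\<VP_{x^\perp},F\>$ is the expected trace of $\nabla F$ over $n(d-1)$ of the $nd$ directions. It thus differs from $\E\,\tr\nabla F$ by at most $ne$. Finally,
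\[
|\tr\nabla F-\log\det(I+\nabla F)|\le\|\nabla F\|_{\rm HS}^2=o(d).
\]
We conclude that
\begin{equation}\label{eq:s2}
I(u;A'\mid y)\le I(u;B\mid y)+n\eta(\eps)+o(d).
\end{equation}

\emph{Step 3.} Choose $\theta_d\to0$ so that the event $\cG=\{\Delta(A,A')\le\theta_dd\}$ holds w.h.p. It is independent of the noise in $S$, and conditioning on its indicator changes a mutual information by at most $\log2$. By \eqref{eq:golden}, $I(u;S\mid A',y,\cG)\le\theta_dd$. Thus
\[
\P(\cG)\,I(u;S\mid y,\cG)\le I(u;A'\mid y)+o(d).
\]
Let $\imath$ be the information density of $(G,Y)$. Given $(x,y,\cG^c)$, the density of $A$ relative to the law of $A^0$ is at most $\exp(\sum_i\imath(g_i,y_i))/\P(\cG^c\mid x,y)$. Data processing and \eqref{eq:golden} give
\[
\P(\cG^c)\,I(u;S\mid y,\cG^c)\le\E\Big[\mathbf 1_{\cG^c}\sum_i|\imath(g_i,y_i)|\Big]+1=o(n),
\]
because $\imath$ is integrable. So $I(u;S\mid y)\le I(u;A'\mid y)+o(d)$. Combine this with \eqref{eq:s1} and \eqref{eq:s2}, let $d\to\infty$, and then let $\eps,\beta\to0$.
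\end{proof}

\subsection{An Almost Commuting Rotation}

\begin{lemma}\label{lem:rot}
Suppose $N_1\to\infty$ in probability, and fix $\eps,\beta\in(0,1)$. There are a set $M=M(y)$ with $\limsup\E|M^c|/n\le\beta$ and an orthogonal matrix $O=O(y,h,h')$ such that
\[
O\one=\one,\qquad\E\|Oh-h^M\|^2=o(n),\qquad\sum_j\E\|[T_j,O]\|_F^2=o(\sigma^2).
\]
\end{lemma}
\begin{proof}
\emph{Choice of partners.} Write $t_i=\cT(y_i)$ and $c_{ik}=\sigma^2/(\sigma^2+d\|t_i-t_k\|^2)$. Call $k$ \emph{regular} if $\E[G^4\mid Y=y_k]\le L$. The expected number of irregular indices is at most $3n/L$. Call $i$ \emph{exceptional} if irregular indices form a strict majority in some closed ball centered at $t_i$.

For finite measures $\nu,\nu'$ on $\R^K$, the Besicovitch maximal inequality \cite[Theorem 2.19]{Mat95} states that
\begin{equation}\label{eq:max}
\nu\Big\{t:\ \sup_{r>0}\frac{\nu'({\rm Ball}(t,r))}{\nu({\rm Ball}(t,r))}>\lambda\Big\}\le\frac{C_K}\lambda\,\nu'(\R^K).
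\end{equation}
Applied to counting measures, it bounds the expected number of exceptional indices by $6C_Kn/L$. Fix $L$ so large that $(3+6C_K)/L\le\beta$.

Since $c_{ik}$ decreases with distance and $c_{ii}=1$, a non-exceptional $i$ satisfies $\sum_{k\ \rm regular}c_{ik}\ge(N_i+1)/2$. Split the regular indices into $I_1,I_2$ by a maximum cut for the edge weights $c_{ik}$, $i\ne k$. Let $N_i'$ be the weight from $i$ to the opposite side. In a maximum cut, every vertex sends at least half of its weight across. Hence $N_i'\ge(N_i-1)/4$ for regular non-exceptional $i$.

Choose $\theta_d\to\infty$ with $\P(N_1\le4\theta_d+1)\to0$, and let $M$ be the set of regular $i$ with $N_i'\ge\theta_d$. This set has the required size. For $i\in M$, define $w_i\in\R^n$ by $w_{ik}=c_{ik}/N_i'$ on the opposite side and $w_{ik}=0$ elsewhere. Then
\begin{equation}\label{eq:w}
\sum_kw_{ik}=1,\qquad\sum_kw_{ik}^2\Big(1+\frac{d\|t_i-t_k\|^2}{\sigma^2}\Big)=\frac1{N_i'}\le\frac1{\theta_d}.
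\end{equation}

\emph{Moving the coordinates in $M_1=M\cap I_1$.} Condition on $y$. Constants may now depend on $L$ and $\eps$. For $\tau\in[0,\pi/2]$, put
\[
h_i(\tau)=\tilde\mu_i+(h_i-\tilde\mu_i)\cos\tau+(h_i'-\tilde\mu_i)\sin\tau\qquad(i\in M_1),
\]
and keep the other coordinates fixed. The first two moments of $h_i(\tau)$ do not depend on $\tau$, so
\begin{equation}\label{eq:cons}
\E\,\dot h_i(\tau)=0,\qquad\E\,\dot h_i(\tau)h_i(\tau)=0.
\end{equation}
Let $s_k=(h_k-\tilde\mu_k)/\tilde v_k$, so that $\E s_k=0$ and $\E s_kh_k=1$. With $e_i$ the $i$th basis vector, define
\[
p_i=e_i-w_i,\qquad q_i=\big(w_{ik}(s_k-\<w_i,s\>)\big)_{k\le n},\qquad\Xi(\tau)=\sum_{i\in M_1}\dot h_i(\tau)\,(p_iq_i^\top-q_ip_i^\top).
\]
Both $p_i$ and $q_i$ are orthogonal to $\one$. The solution of $\dot O=\Xi O$, $O(0)=I$, is therefore orthogonal and fixes $\one$. Let $O_1=O(\pi/2)$. Differentiating $O^\top h(\tau)$ and $O^\top T_jO$ gives
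\begin{equation}\label{eq:flow}
\|O_1h-h^{M_1}\|\le\int_0^{\pi/2}\|\Xi h(\tau)-\dot h(\tau)\|\,d\tau,\qquad\|[T_j,O_1]\|_F\le\int_0^{\pi/2}\|[T_j,\Xi]\|_F\,d\tau .
\end{equation}
For the first integrand,
\[
\Xi h(\tau)-\dot h(\tau)=\sum_{i\in M_1}\dot h_i(\tau)\Big[(\<q_i,h\>-1)e_i-\<q_i,h\>w_i-(h_i(\tau)-\<w_i,h\>)q_i\Big].
\]
Given $(h_k)_{k\in I_2}$, the summands are independent, and they are centered by \eqref{eq:cons}. Moreover,
\[
\<q_i,h\>-1=\sum_kw_{ik}(s_kh_k-1)-\<w_i,s\>\<w_i,h\>.
\]
Regular coordinates have bounded fourth moments. Hence $\E(\<q_i,h\>-1)^2\le C\|w_i\|^2$ and $\E q_{ik}^4\le Cw_{ik}^4$. Each summand thus has second moment at most $C\|w_i\|^2$, and \eqref{eq:w} gives $\E\|\Xi h(\tau)-\dot h(\tau)\|^2\le Cn/\theta_d$.

The summands of $[T_j,\Xi]$ are uncorrelated for the same reason. In the $i$th summand we may replace $T_j$ by $T_j-\cT_j(y_i)I$, which annihilates $e_i$. Since $\|p_i\|\le2$ and $\E\|q_i\|^2\le C$, we obtain
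\[
\sum_j\E\|[T_j,\Xi]\|_F^2\le C\sum_{i,k}w_{ik}^2\|t_i-t_k\|^2\le\frac{Cn\sigma^2}{d\theta_d}.
\]
By \eqref{eq:flow}, $O_1$ satisfies the conclusions of the lemma with $M_1$ in place of $M$.

\emph{Moving the coordinates in $M\cap I_2$.} The vector $h^{M_1}$ has independent coordinates with the same means and variances as $h$, and its regular coordinates have bounded fourth moments. Repeat the construction from this vector, with $I_1$ and $I_2$ exchanged, to obtain $O_2$. For $O=O_2O_1$, the errors of the two stages add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}(i)]
Take $M$ and $O$ from Lemma \ref{lem:rot}, and $F=0$. Since $O\one=\one$, the two sets of noiseless statistics differ by $A^\top(O^\top T_jO-T_j)A$ and $A^\top(O^\top T_jO-T_j)\one$. Therefore
\[
\Delta(A,OA)\le Cd\,(1+\|A\|^4)\,\sigma^{-2}\sum_j\|[T_j,O]\|_F^2 ,
\]
which is $o(d)$ in probability. Apply Lemma \ref{lem:info}.
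\end{proof}

\subsection{Preserving the Matrices Exactly}

Under \textbf{(B1)}, write $t_i=\phi(y_i)$ and $T=\diag(t_1,\dots,t_n)$. For an integer $m\ge1$, let
\[
\cK(A)=[A,\ TA,\ \dots,\ T^{m-1}A]\in\R^{n\times md},
\]
and let $Q(A)$ be the projection onto the orthogonal complement of its column space. A \emph{unit polynomial} has degree less than $m$ and a coefficient vector of norm one. Put $b=(\log d)^{-3}$. The bounded density and the Dvoretzky--Kiefer--Wolfowitz inequality give the following, w.h.p.
\begin{enumerate}
\item[(E1)] Every interval of length $2b$ contains at most $Cbn$ of the $t_i$.
\item[(E2)] For each fixed $\beta>0$ there is $c_\beta>0$ such that $\#\{i:|\pi(t_i)|\le c_\beta\}\le\beta n$ for all unit polynomials $\pi$.
\end{enumerate}
For (E2), note that $\{|\pi|\le c\}\cap[-1,1]$ is a union of at most $m$ intervals, whose lengths tend to zero uniformly in $\pi$ as $c\to0$. The next lemma follows from net arguments and is proved in Appendix \ref{app:krylov}.

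\begin{lemma}\label{lem:krylov}
If $m\ne\delta$, then w.h.p.\ all $\min(n,md)$ singular values of $\cK(A)$ lie in $[c,C]$.
\end{lemma}

\begin{lemma}\label{lem:gap}
If $m<\delta$, then w.h.p.\ $Q=Q(A)$ satisfies, for all symmetric $\Lambda\in\R^{n\times n}$,
\[
\|[T,\Lambda]\|_F^2+\|Q\Lambda Q\|_F^2\ge c\,b^2\,\|\Lambda\|_F^2 .
\]
\end{lemma}
\begin{proof}
Call a symmetric matrix \emph{banded} if its $(i,k)$ entry vanishes whenever $|t_i-t_k|>b$. The part of $\Lambda$ outside the band has Frobenius norm at most $\|[T,\Lambda]\|_F/b$. It therefore suffices to prove $\|Q\Lambda Q\|_F\ge c\|\Lambda\|_F$ for banded $\Lambda$. For such $\Lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:band}
\|\Lambda z\|^2\le\|\Lambda\|_F^2\,\|z\|_*^2,\qquad\|z\|_*^2:=\max_i\sum_{k:\,|t_k-t_i|\le b}z_k^2 .
\end{equation}

Use a basis of $\R^d$ whose first vector is $x/\sqrt d$. The columns of $A$ are then $f_1=g/\sqrt d$ and independent vectors $f_2,\dots,f_d\sim\normal(0,I_n/d)$. Let $Q_l$ be the projection onto the complement of ${\rm span}\{T^jf_k:j<m,\ k\le l\}$, so that $Q_d=Q$. On the space of banded matrices, consider the quadratic forms $\cQ_l(\Lambda)=\|Q_l\Lambda Q_l\|_F^2$. Within this proof, $\preceq$ denotes the semidefinite order.

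The Gram matrix of $(T^jf_1)_{j<m}$ has a positive definite limit, and $\max_ig_i^2\le3\log n$ w.h.p. By (E1) and \eqref{eq:band}, $\cQ_1\succeq(1-Cb\log n)I\succeq I/2$. We fix such a realization of $(g,y)$ satisfying (E1) and (E2), and write $\E_{l-1}$ for expectation given the first $l-1$ columns.

For $l\ge2$, let $X_l=Q_{l-1}[f_l,Tf_l,\dots,T^{m-1}f_l]$ and let $\Pi_l$ project onto its range. Then $Q_l=Q_{l-1}-\Pi_l$. The rank of $Q_{l-1}$ is at least $n-md\ge cn$. By (E2), $d^{-1}\tr(Q_{l-1}\pi(T)^2)\ge2c_1$ for a constant $c_1>0$ and every unit polynomial $\pi$. In other words, $\E_{l-1}X_l^\top X_l\succeq2c_1I$. By concentration of Gaussian quadratic forms and (E1), the event
\[
X_l^\top X_l\succeq c_1I,\qquad\max_{j<m}\|Q_{l-1}T^jf_l\|_*^2\le Cb
\]
has conditional probability at least $1-e^{-cbd}$. Put $\cX_l(\Lambda)=2\|Q_{l-1}\Lambda\Pi_l\|_F^2$ on this event and $\cX_l=0$ otherwise. On the event we have $\Pi_l\preceq X_lX_l^\top/c_1$. Also, $\E_{l-1}X_lX_l^\top\preceq\frac mdQ_{l-1}$. Together with \eqref{eq:band}, this yields
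\[
0\preceq\cX_l\preceq Cb\,I,\qquad\E_{l-1}\cX_l\preceq\frac{C_1}d\,\cQ_{l-1},\qquad C_1=2m/c_1 .
\]
W.h.p.\ all these events hold, and then $\cQ_l\succeq\cQ_{l-1}-\cX_l$ for every $l$. With $\vartheta=1-C_1/d$, iteration gives
\[
\cQ_d\succeq\vartheta^{d-1}\cQ_1-\sum_{l=2}^d\vartheta^{d-l}\big(\cX_l-\E_{l-1}\cX_l\big).
\]
The sum is a symmetric matrix martingale in dimension at most $n^2$. Its increments and its predictable quadratic variation both have norm at most $Cb$. By the matrix Freedman inequality \cite{Tro11}, its largest eigenvalue exceeds a fixed $\lambda\in(0,1)$ with probability at most $n^2\exp(-c\lambda^2/b)\to0$. Since $\vartheta^{d-1}\to e^{-C_1}$, we obtain $\cQ_d\succeq cI$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:number}(i)]
Adding a statistic can only help, so we may assume $K=2m+1$ with $m<\delta$. Fix $c_2\in(c_0,1/2)$ and put $e_0=d^{-c_2}$. Apply Lemma \ref{lem:rot} to the single weight $\phi$, with $e_0$ in place of $\sigma$. Its hypothesis holds by Appendix \ref{app:dim}. We obtain $M$ and $O$ such that $E=O^\top TO-T$ satisfies $\|E\|_F\le e_0$ w.h.p. Put $F=0$ when this bound fails. If $m=0$, then $O$ already preserves both statistics and we always take $F=0$. So let $m\ge1$ and $\|E\|_F\le e_0$.

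With $Q=Q(A)$, we seek a symmetric $\Lambda$ such that the antisymmetric matrix $\Xi=[T,\Lambda]$ satisfies
\begin{equation}\label{eq:fix}
e^{-\Xi}(T+E)e^{\Xi}=T-Q\Lambda Q .
\end{equation}
Given a solution, put $A'=Oe^\Xi A$. Since $QT^jA=0$ for $j<m$, induction gives $(T-Q\Lambda Q)^jA=T^jA$ for $j\le m$. Taking inner products of these identities,
\begin{equation}\label{eq:same}
A'^\top T^jA'=A^\top(T-Q\Lambda Q)^jA=A^\top T^jA\qquad(0\le j\le2m).
\end{equation}

\emph{Solving \eqref{eq:fix}.} The equation reads $E+\cH_Q\Lambda+\mathcal R(\Lambda)=0$, where
\[
\cH_Q\Lambda=[T,[T,\Lambda]]+Q\Lambda Q .
\]
The remainder does not depend on $A$. It satisfies $\mathcal R(0)=0$ and $\|\nabla\mathcal R\|\le C(e_0+\|\Lambda\|_F)$ for $\|\Lambda\|_F\le1$. The quadratic form of $\cH_Q$ is the left-hand side in Lemma \ref{lem:gap}.

Let $L_0=(\log d)^7$. Let $\Omega$ be the set of matrices $A$ such that $\|A\|\le L_0$ and the smallest singular values of $\cK(A)$ and $\cH_{Q(A)}$ are at least $1/L_0$. By Lemmas \ref{lem:krylov} and \ref{lem:gap}, $A\in\Omega$ w.h.p. Within Frobenius distance $L_0^{-3}$ of $\Omega$, the map $A\mapsto Q(A)$ has derivative at most $CL_0$, and the bounds defining $\Omega$ hold with $2L_0$ in place of $L_0$.

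Below, $L$ denotes a power of $\log d$ that may change from line to line. On this neighborhood, the map $\Lambda\mapsto-\cH_Q^{-1}(E+\mathcal R(\Lambda))$ is a contraction of the ball $\|\Lambda\|_F\le4L_0e_0$. Its fixed point $\Lambda(A)$ is smooth, with differential
\[
{\rm d}\Lambda=-(\cH_Q+\nabla\mathcal R)^{-1}\big({\rm d}Q\,\Lambda Q+Q\Lambda\,{\rm d}Q\big).
\]
The map $X\mapsto X\Lambda Q$ on $\R^{n\times n}$ has operator norm at most $\|\Lambda\|_F$ and Hilbert--Schmidt norm at most $\sqrt n\|\Lambda\|_F$. Hence $F_0(A)=(e^{\Xi(A)}-I)A$ satisfies
\[
\|F_0\|_F\le Le_0,\qquad\|\nabla F_0\|\le Le_0,\qquad\|\nabla F_0\|_{\rm HS}\le Le_0\sqrt d .
\]
Put $F=\chi F_0$ with $\chi(A)=(1-2L_0^3\,{\rm dist}(A,\Omega))_+$. The cutoff adds to the Jacobian a rank-one term of norm at most $Le_0$. So \eqref{eq:move} holds, and $(M,O,F)$ is a move.

\emph{Conclusion.} W.h.p.\ the matrices $D_j$ are unchanged, by \eqref{eq:same}. Since $O\one=\one$, each vector $A^\top T^j\one$ changes by at most
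\[
\|A\|\big(\|\Xi\|+\|O^\top T^jO-T^j\|\big)\sqrt n\le Le_0\sqrt n .
\]
Thus $\Delta(A,A')\le Le_0^2n/\sigma_L^2=o(d)$ w.h.p., and Lemma \ref{lem:info} applies.
\end{proof}

\section{Proof of the Recovery Results}\label{sec:recovery}

\subsection{Exact Matrices}

\begin{proof}[Proof of Theorem \ref{th:number}(ii)]
Let $m=\lfloor K/2\rfloor$ and $\cK=\cK(A)$. By Lemma \ref{lem:krylov}, w.h.p.\ $\cK$ has rank $n$ and is well conditioned. The blocks of $\cK^\top\cK$ and $\cK^\top T\cK$ are observed. Factor $\cK^\top\cK=X^\top X$ with $X\in\R^{n\times md}$. Then $X=U\cK$ for an orthogonal $U$, and, with $X^+$ the pseudo-inverse,
\[
(X^+)^\top\cK^\top T\cK X^+=UTU^\top .
\]
The $t_i$ are known and almost surely distinct. The eigenvectors therefore give $UJ$ for an unknown diagonal sign matrix $J$, and hence $J\cK$. The linear statistics contain a noisy copy of $\cK^\top\one=(J\cK)^\top J\one$. Least squares estimates each entry of $J\one$ with a Gaussian error of standard deviation $O(\sigma_L)$. So rounding recovers $J$, and with it $A$, w.h.p.
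\end{proof}

\subsection{Kernels under Gaussian Noise}

The kernel of a matrix survives Gaussian noise whose operator norm can far exceed the smallest nonzero singular value.

\begin{lemma}\label{lem:kernel}
Let $H_0$ be a square matrix with kernel of fixed dimension $r\ge1$. Let the matrix $Z$ and the vector $\omega$ have independent standard Gaussian entries, let $s>0$, and put $f=(H_0+sZ)^{-1}\omega$. As $\eta:=s^2\|H_0^+\|_F^2\to0$, the distance from $f/\|f\|$ to $\ker H_0$ tends to zero in probability, uniformly in $H_0$ and its size.
\end{lemma}
\begin{proof}
By orthogonal invariance, take $H_0=\diag(0_r,\Sigma)$ with $\Sigma$ diagonal and invertible. Partition $Z$, $f$ and $\omega$ accordingly, and put
\[
P=\det(I+s\Sigma^{-1}Z_{22}),\qquad X=s(\Sigma+sZ_{22})^{-1}.
\]
The polynomial $P$ is multilinear in the entries of $Z_{22}$. Its part of degree $k$ is the sum of the principal $k\times k$ minors of $s\Sigma^{-1}Z_{22}$. That part has second moment $k!\sum_{|I|=k}\prod_{i\in I}s^2\Sigma_{ii}^{-2}\le\eta^k$. Also, $\partial P/\partial(Z_{22})_{lk}=PX_{kl}$. Hence
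\[
\E(P-1)^2\le\sum_{k\ge1}\eta^k,\qquad\E\big[P^2\|X\|_F^2\big]=\E\|\nabla P\|^2\le\sum_{k\ge1}k\eta^k ,
\]
and so $\|X\|_F\to0$ in probability. After multiplying $f$ by $s$, block elimination gives
\[
(Z_{11}-Z_{12}XZ_{21})f_1=\omega_1-Z_{12}X\omega_2,\qquad f_2=X\omega_2-XZ_{21}f_1 .
\]
Given $X$, each of $Z_{12}XZ_{21}$, $Z_{12}X\omega_2$, $X\omega_2$ and $XZ_{21}$ has second moment at most $r^2\|X\|_F^2$. Thus $f_1-Z_{11}^{-1}\omega_1\to0$ and $f_2\to0$ in probability. The vector $Z_{11}^{-1}\omega_1$ is almost surely nonzero, and its law depends only on $r$.
\end{proof}

\subsection{Reconstruction from Noisy Statistics}

From now on we work in the setting of Theorem \ref{th:noise}(ii). The weights are bounded, so $N_1\to0$ forces $\sigma\to0$. The algorithm learns to separate the samples from the statistics restricted to a \emph{pilot subspace} $E\subseteq\R^d$. It then applies this separation to all coordinates.

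\begin{proposition}\label{prop:rec}
Fix $x$ and a subspace $E$ with $\liminf(\dim E)/d>2\alpha$, and put $\kappa=\|P_Ex\|^2/d$. There is a randomized polynomial-time algorithm that, given $(S,y,E)$, either aborts or returns $\hat X\in\R^{n\times d}$. There is also an orthogonal matrix $R$, determined by $y$, $AP_E$, the noise and the randomness of the algorithm, with the following properties.
\begin{enumerate}
\item[(a)] Whenever the algorithm does not abort, $\|\hat X-RA\|\le C\sigma(1+\|A\|)\max_j\|Z_j\|/\sqrt d$. This bound is deterministic.
\item[(b)] W.h.p.\ the algorithm does not abort, and $\E\sum_i(1-|R_{ii}|)=o(n)$.
\item[(c)] If $\kappa\le1/2$, then for an absolute constant $C_0$ and every fixed $\lambda\ge1$,
\[
\E\|Rg-g\|^2\le C_0n\big(\lambda^2\kappa+\E[G^2\mathbf 1_{|G|>\lambda}]\big)+o(n).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Steps 1--3 treat one slice, containing $n'\le(\alpha+o(1))d$ samples w.h.p. In these steps $A$ denotes the rows in the slice. Put $\Phi_0=I$ and $\Phi_j=\diag(\phi_j(y_i))$, and let $D_0,\dots,D_p$ be the observed versions of $A^\top\Phi_jA$. Choose orthogonal subspaces $E_1,E_2\subseteq E$ of dimension $\lfloor\dim E/2\rfloor$. Write $A_1,A_2$ and $D_j^{11},D_j^{12},D_j^{22}$ for the corresponding blocks. Different blocks carry independent noise.

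\emph{Step 1: whitening.} For $k=1,2$, let $V_k\Gamma_kV_k^\top$ be the part of the eigendecomposition of the symmetrized $D_0^{kk}$ that belongs to its $n'$ largest eigenvalues. On $E_k\cap x^\perp$, the matrix $A$ has i.i.d.\ Gaussian entries independent of $y$. So the smallest eigenvalue of $A_kA_k^\top$ is w.h.p.\ at least $2c_*$, for a constant $c_*>0$. Abort if $n'>\dim E_k$ or if a diagonal entry of $\Gamma_k$ is below $c_*$. This has vanishing probability. Otherwise the square matrix $U_k=A_kV_k\Gamma_k^{-1/2}$ satisfies
\begin{equation}\label{eq:white}
\|U_k^\top U_k-I\|\le C\sigma\max_j\|Z_j\|/\sqrt d .
\end{equation}
Almost surely $U_2$ is invertible. Let $U$ be its orthogonal polar factor. Then $\|U-U_2\|$ obeys the same bound.

\emph{Step 2: one linear system per sample.} Put $B_j=\Gamma_1^{-1/2}V_1^\top D_j^{12}V_2\Gamma_2^{-1/2}$. Given $A$, $y$ and Step 1, this is $U_1^\top\Phi_jU_2$ plus independent Gaussian entries of known variance $O(\sigma^2/d)$. Take real symmetric anticommuting matrices $\gamma_1,\dots,\gamma_p$ of size $r=2^p$ with $\gamma_j^2=I$. For sample $i$, form
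\[
\sum_{j=1}^p\gamma_j\otimes\big(B_j-\phi_j(y_i)B_0\big).
\]
Its noise has a known covariance, bounded by $s^2I$ with $s^2=C\sigma^2/d$. Add independent Gaussian noise to make the covariance equal to $s^2I$. The result has the form $H_0+sZ$ of Lemma \ref{lem:kernel}, with
\[
H_0=(I\otimes U_1^\top)\Big[\sum_j\gamma_j\otimes(\Phi_j-\phi_j(y_i)I)\Big](I\otimes U_2).
\]
The square of the bracket is $I\otimes\diag(\|\phi(y_k)-\phi(y_i)\|^2)_k$. Suppose $N_i<1/2$ and the bound in \eqref{eq:white} is $o(1)$. Then $\ker H_0=\R^r\otimes U_2^{-1}e_i$, and, summing over the slice,
\[
s^2\|H_0^+\|_F^2\le C\sum_{k\ne i}\frac{\sigma^2}{d\|\phi(y_k)-\phi(y_i)\|^2}\le2CN_i .
\]
Solve the random linear system of Lemma \ref{lem:kernel}. Let $\hat u_i$ be the longest of the $r$ blocks of the solution, normalized. By that lemma, $\hat u_i$ is close to $\pm U^\top e_i$ with high probability when $N_i$ is small. Hence $\sum_i\min_\pm\|\hat u_i\pm U^\top e_i\|^2=o(n)$ in probability.

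\emph{Step 3: read-out.} Let $\hat U$ be the orthogonal matrix closest in Frobenius norm to the matrix with rows $\hat u_i$. Put
\[
R_0=\hat UU^\top,\qquad\Psi=\hat U\Gamma_2^{-1/2}V_2^\top,\qquad\text{so that}\quad\Psi A_2^\top=R_0+\hat U(U_2-U)^\top .
\]
Let $\ell$ be the observed version of $A_2^\top\one$, and let $\hat J=\diag({\rm sign}(\Psi\ell))$. Apply $\hat J\Psi$ to the observed version of $A_2^\top A$, and call the result $\hat X$. Put $R=\hat JR_0$.

We now join the slices, so that $R_0$ and $R$ are block diagonal. If the algorithm aborts, we set both to $I$. Property (a) follows from \eqref{eq:white} and $\|\Psi\|\le c_*^{-1/2}$. By Step 2, $R_0$ is w.h.p.\ within Frobenius distance $o(\sqrt n)$ of a diagonal sign matrix, which gives (b). Thus $J=\diag({\rm sign}(R_0)_{ii})$ satisfies $\E\|R_0-J\|_F^2=o(n)$.

\emph{Step 4: the directions $\one$ and $g$.} Let $R'$ be the off-diagonal part of $R_0$, so that $\|R'\|\le2$. Let $\mathsf Q$ be the law under which $AP_E$ is independent of $(g,y)$, with all marginals unchanged. For the variables $(AP_E,g,y)$,
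\[
\KL(\P\|\mathsf Q)=I(AP_E;g)=-\tfrac n2\log(1-\kappa)\le n\kappa .
\]
Under $\mathsf Q$, we may multiply $AP_E$ on the left by a uniformly random diagonal sign matrix $J'$. This leaves the blocks $D_j^{kk'}$ and the matrix $\hat U$ unchanged, and it replaces $R'$ by $R'J'$. Let $\zeta=\zeta(g)$ satisfy $\|\zeta\|_\infty\le\lambda$, and let $\omega$ be a standard Gaussian vector. Then
\[
\E_{J'}\exp\frac{\|R'J'\zeta\|^2}{16\lambda^2}=\E_{J',\omega}\exp\frac{\<\omega,R'J'\zeta\>}{\sqrt8\,\lambda}\le\E_\omega\exp\frac{\|R'^\top\omega\|^2}{16}\le\exp\frac{\|R'\|_F^2}8 .
\]
The Donsker--Varadhan formula now gives, under the true law,
\[
\E\|R'\zeta\|^2\le16\lambda^2n\kappa+2\lambda^2\,\E\|R'\|_F^2,\qquad\text{hence}\qquad\E\|(R_0-J)\zeta\|^2\le32\lambda^2n\kappa+o(n).
\]
First take $\zeta=\one$ and $\lambda=1$. Since $\|\Psi\ell-R_0\one\|=o(\sqrt n)$ w.h.p., the matrices $\hat J$ and $J$ differ in at most $64n\kappa+o(n)$ entries on average. Then take $\zeta_i=g_i\mathbf 1_{|g_i|\le\lambda}$ and write
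\[
Rg-g=\hat J(R_0-J)\zeta+(\hat JJ-I)\zeta+(R-I)(g-\zeta).
\]
Bounding the three terms proves (c).
\end{proof}

\subsection{Proof of Theorems \ref{th:noise}(ii) and \ref{th:alg}}

\begin{proof}[Proof of Theorem \ref{th:noise}(ii)]
Let $\P_x$ be the law given $x$, and $\P$ its average over the prior. Let $\mathsf Q$ be the law under which $A$ and $y$ are independent, and put $I_0=I(G;Y)$. By rotational invariance, $\Theta=\KL(\P_x^{S,y}\|\mathsf Q^{S,y})$ does not depend on $x$. We have
\[
I(x;A,y)=nI_0-\KL(\P^{A,y}\|\mathsf Q^{A,y}),\qquad I(x;S,y)=\Theta-\KL(\P^{S,y}\|\mathsf Q^{S,y}).
\]
Subtracting and using data processing, we get $I(x;A\mid S,y)\le nI_0-\Theta$ for every prior. It remains to bound $\Theta$ from below, and for this we may use a test that knows $x$.

Fix $\beta>0$. Choose a bounded Lipschitz $f$ with $\E f(G,Y)-\log\E e^{f(G',Y)}\ge I_0-\beta$, where $G'\sim\normal(0,1)$ is independent of $Y$. Run Proposition \ref{prop:rec} with $E=x^\perp$, and put $\hat g=\hat Xx$. Let $\mathcal B$ be the event that the algorithm does not abort and
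\[
\frac1n\sum_if(\hat g_i,y_i)\ge\E f(G,Y)-\beta .
\]
Here $\kappa=0$. So (a)--(c) give $\|\hat g-g\|^2/n\to0$ in probability under $\P_x$, and $\P_x(\mathcal B)\to1$.

Under $\mathsf Q$, the vector $g$ is independent of $(R,y)$. Hence $Rg$ is standard Gaussian and independent of $y$. Since $\sigma\to0$, the bounds $\|A\|\le\sigma^{-1/4}$ and $\max_j\|Z_j\|\le\sigma^{-1/4}\sqrt d$ fail with probability smaller than $e^{-Cn}$ for every fixed $C$. When they hold and the algorithm does not abort, (a) gives $\|\hat g-Rg\|=o(\sqrt n)$. The Chernoff bound then yields $\mathsf Q(\mathcal B)\le2e^{-n(I_0-3\beta)}$ for large $n$. Therefore
\[
\Theta\ge\P_x(\mathcal B)\log\frac1{\mathsf Q(\mathcal B)}-\log2\ge n(I_0-3\beta)-o(n).
\]
As $\beta$ is arbitrary, $I(x;A\mid S,y)=o(d)$. Finally, $I(u;A\mid y)\le I(u;S\mid y)+I(x;A\mid S,y)$, so $A\preceq S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
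For (i), run Proposition \ref{prop:rec} with $E=\R^d$ and output the rows of $\hat X$. Let $J=\diag({\rm sign}\,R_{ii})$. By (a) and (b),
\[
\|\hat X-JA\|_F^2\le2n\|\hat X-RA\|^2+4\|A\|^2\sum_i(1-|R_{ii}|)=o(n)
\]
in probability.

For (ii), let $E$ be uniformly random of dimension $\lceil3\alpha d\rceil$, so that $\kappa\to3\alpha$ in probability. Draw a fresh matrix $A^0$ of i.i.d.\ $\normal(0,1/d)$ entries. Output $\hat A=\hat XP_{E^\perp}+A^0P_E$, or $\hat A=A^0$ if the algorithm aborts.

Condition on $x$ and $E$. Let $w$ be the unit vector along $P_{E^\perp}x$, and put $P'=P_{E^\perp}-ww^\top$. The matrix $AP'$ is independent of $(g,y,AP_E)$, and hence of $(g,y,R)$. So $A^1=RAP'+A^0(I-P')$ has i.i.d.\ $\normal(0,1/d)$ entries and is independent of $(g,y)$. It follows that
\[
A^*=A^1+(g-A^1x)x^\top/d
\]
has the required joint law with $(x,y)$. A direct computation gives
\[
RAP_{E^\perp}+A^0P_E-A^*=(RA-A^1)\big(ww^\top-xx^\top/d\big)+(Rg-g)x^\top/d .
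\]
Its norm is at most $(\|A\|+\|A^1\|)\sqrt\kappa+\|Rg-g\|/\sqrt d$. Apply (a), and (c) with $\lambda^2=4\log(1/\alpha)$.
\end{proof}

\appendix

\section{Proof of Corollary \ref{cor:dim}}\label{app:dim}

Since $N_1$ increases with $\sigma$, we may assume $\sigma\le d^{1/4}$. The quantity
\[
\mathcal N=n\int_{t\in\R^p,\ \|t\|\le1}\frac{\sigma^2\,dt}{\sigma^2+d\|t\|^2}
\]
has order $\sigma\sqrt d$ for $p=1$, order $\sigma^2\log(d/\sigma^2)$ for $p=2$, and order $\sigma^2$ for $p\ge3$. So $\mathcal N\to0$ if $\sigma/\sigma_c\to0$, and $\mathcal N\to\infty$ if $\sigma/\sigma_c\to\infty$.

In case (ii), weights in different slices are at distance at least one. The bounded density then gives $\E N_1\le C(\mathcal N+\sigma^2)\to0$.

In case (i), let $\nu$ be the law of $\phi(Y)$ restricted to one piece of the partition. Apply \eqref{eq:max} with $\nu'$ equal to Lebesgue measure on $[-2,2]^p$. It shows that $\nu$-almost every $t$ satisfies $\nu({\rm Ball}(t,r))\ge c(t)r^p$ for all $r\le1$, with $c(t)>0$. By the Lipschitz assumption, $\E[N_1\mid y_1]\ge c(y_1)\mathcal N\to\infty$ almost surely. Given $y_1$, the variable $N_1$ is a sum of independent terms in $[0,1]$, so its variance is at most its mean. Hence $N_1\to\infty$ in probability. Both claims now follow from Theorems \ref{th:noise} and \ref{th:alg}. \qed

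\section{Proof of Lemma \ref{lem:krylov}}\label{app:krylov}

We use the net method of \cite{RV09}. The upper bound is $\|\cK(A)\|\le\sqrt m\|A\|$. Identify $W$ with an $n\times(d-1)$ Gaussian matrix, and condition on $(g,y)$ satisfying (E2). After an orthogonal change of coordinates, $\cK(A)=[\cK_g,\cK_W]$, where $\cK_g=[T^jg/\sqrt d]_{j<m}$ and $\cK_W=[T^jW]_{j<m}$.

\emph{Case $m<\delta$.} Choose $\beta>0$ with $(1-\beta)\delta>m$. For a unit vector $w=(w_0,\dots,w_{m-1})$ with $w_j\in\R^{d-1}$, the entries of $\cK_Ww$ are independent Gaussians with variances $\|\sum_jt_i^jw_j\|^2/d$. These are at least $\pi(t_i)^2/(md)$, where the unit polynomial $\pi$ is given by the top right singular vector of $[w_0,\dots,w_{m-1}]$. By (E2), at least $(1-\beta)n$ of the variances exceed $c/d$. Hence, for small $\tau$,
\[
\P\big({\rm dist}(\cK_Ww,{\rm range}\,\cK_g)\le\tau\big)\le(C\tau)^{(1-\beta)n-m}.
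\]
A net of mesh $c\tau$ on the sphere has at most $(C/\tau)^{md}$ points. For a small fixed $\tau$, a union bound shows that w.h.p.\ the distance is at least $\tau/2$ for all unit $w$. Moreover, $\cK_g^\top\cK_g$ converges to the positive definite matrix $\delta(\E[G^2\phi(Y)^{j+k}])_{j,k<m}$. These two facts and the upper bound give the claim.

\emph{Case $m>\delta$.} It suffices to bound $\|\cK_W^\top z\|$ from below for unit $z\in\R^n$. For small $\beta$, a union bound over supports shows that w.h.p.\ $\|W^\top z'\|\ge\|z'\|/2$ whenever $z'$ has at most $\beta n$ nonzero entries. If $\|\pi(T)z\|\le\tau_0$ for some unit polynomial $\pi$, then by (E2) $z$ is within $\tau_0/c_\beta$ of such a $z'$. For a small constant $\tau_0$, this gives $\|W^\top z\|\ge1/4$.

For every other $z$, the vector $\cK_W^\top z\in\R^{m(d-1)}$ is Gaussian with covariance at least $\tau_0^2I/d$. Its norm is below $\tau$ with probability at most $(C\tau)^{m(d-1)}$. These $z$ have a net of mesh $c\tau$ with at most $(C/\tau)^n$ points. Since $m>\delta$, a union bound with a small fixed $\tau$ completes the proof. \qed

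\end{document}
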